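# Minimax Regret on Convex Classes Using Robust Divergence Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Kullback-Leibler (KL) covering of a class bounds its minimax redundancy. Tang (2022a) built a covering of monotonic distributions that also bounds minimax regret. We isolate the property responsible, which we call robustness, and ask how many centers it requires. Every class of affine dimension $d$, on an alphabet of any size, has a robust covering of radius $\varepsilon$ with $(C/\varepsilon)^{d/2}$ centers. Its regret is therefore at most $\frac d2\log\frac nd+9d$, which halves the leading term of the known bound for convex classes. We then show that the full simplex on $d+1$ symbols has the largest regret among all such classes, up to a uniformly vanishing term. Finally, we determine the ordinary and robust covering numbers of monotonic distributions, up to a constant in the exponent, for all alphabet sizes and all small radii.

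**Keywords:** divergence covering, minimax regret, large alphabets, convex classes, monotonic distributions

## 1. Introduction

How many distributions must we keep so that, whatever the data, one of them predicts nearly as well as the best member of a class $\mathcal B$? If the data follow a member of $\mathcal B$, the answer is the KL covering number $M(k,\varepsilon,\mathcal B)$, where $k$ is the alphabet size. Regret, however, concerns arbitrary sequences, whose empirical distributions may lie far from $\mathcal B$.

Tang (2022a) handled such sequences for monotonic distributions by combining the Grenander estimator with centers that preserve ties. Both tools are specific to monotonicity. We study the number $M^*(k,\varepsilon,\mathcal B)$ of centers needed to do the same job for a general class. Definitions are in Sections 1.1 and 1.2.

The *dimension* of $\mathcal B$ is the dimension of its affine hull. Write $\hat R_n(\mathcal B)$ for the minimax regret on sequences of length $n$. For a general class of dimension $d\le n$, the best bound we know of that does not depend on the alphabet is

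$$\hat R_n(\mathcal B)\le d\log\frac nd+O(d). \tag{1}$$

Our first result halves the leading term.

**Theorem 1** *Let $\mathcal B\subseteq\triangle_{k-1}$ have dimension $d\ge1$. For $0<\varepsilon\le1$,*

$$M(k,\varepsilon,\mathcal B)\le M^*(k,\varepsilon,\mathcal B)\le\left(\frac{2600}{\sqrt\varepsilon}\right)^{d}, \tag{2}$$

*with centers in the closed convex hull of $\mathcal B$. Consequently, for all $n\ge d$,*

$$\hat R_n(\mathcal B)\le\frac d2\log\frac nd+9d. \tag{3}$$

The simplex $\triangle_d$ needs $(8\varepsilon)^{-d/2}$ centers even for an ordinary covering, so only the numerical constant in (2) can be improved. For regret we can find the sharp constant.

**Theorem 2** *For fixed $d\ge1$, as $n\to\infty$,*

$$\sup_{k}\ \sup_{\substack{\mathcal B\subseteq\triangle_{k-1}\\ \dim\mathcal B=d}}\hat R_n(\mathcal B)=\frac d2\log\frac n{2\pi}+\log V_d+o(1),\qquad V_d=\frac{\Gamma(\frac12)^{d+1}}{\Gamma(\frac{d+1}2)}. \tag{4}$$

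The right side is the expansion of $\hat R_n(\triangle_d)$ (Xie and Barron, 2000). The class and the alphabet in (4) may change with $n$. Thus no $d$-dimensional class on a large alphabet is asymptotically harder than an alphabet of $d+1$ letters.

Let $\mathcal P^k_\searrow$ be the class of distributions with $P(1)\ge\dots\ge P(k)$. Its covering numbers are much smaller than its dimension suggests, and robustness again costs only a constant factor in the exponent.

**Theorem 3** *For $k\ge2$ and $0<\varepsilon\le2^{-14}$, both $\log M(k,\varepsilon,\mathcal P^k_\searrow)$ and $\log M^*(k,\varepsilon,\mathcal P^k_\searrow)$ are within absolute constant factors of*

$$\Phi(k,\varepsilon)=\min\{k,\varepsilon^{-1/2}\}\left(1+\left|\log(k\sqrt\varepsilon)\right|\right). \tag{5}$$

At the parameters used in the proof of Lemma 7 of Tang (2022a), this divides the logarithm of the number of centers by a factor of order $\log n$.

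### 1.1. Minimax Regret

Logarithms are natural, and $\triangle_{k-1}$ is the set of distributions on $[k]=\{1,\dots,k\}$. For $\mathcal B\subseteq\triangle_{k-1}$,

$$\hat R_n(\mathcal B)=\inf_{Q_{X^n}}\ \sup_{x^n}\ \sup_{P\in\mathcal B}\ \log\frac{P^{\otimes n}(x^n)}{Q_{X^n}(x^n)},$$

where $Q_{X^n}$ ranges over distributions on $[k]^n$. Sequences that are impossible under every $P\in\mathcal B$ are ignored.

### 1.2. Robust Coverings

The covering number $M(k,\varepsilon,\mathcal B)$ is the least size of a set $\mathcal Q\subseteq\triangle_{k-1}$ such that $\min_{Q\in\mathcal Q}D(P\|Q)\le\varepsilon$ for all $P\in\mathcal B$.

**Definition 4 (Robust Covering)** *A finite set $\mathcal Q\subseteq\triangle_{k-1}$ is a robust covering of $\mathcal B$ with radius $\varepsilon$ if*

$$\min_{Q\in\mathcal Q}D(T\|Q)\le\inf_{P\in\mathcal B}D(T\|P)+\varepsilon\qquad\text{for every }T\in\triangle_{k-1}. \tag{6}$$

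*The least size of such a set is $M^*(k,\varepsilon,\mathcal B)$.*

Taking $T\in\mathcal B$ shows that $M\le M^*$.

The definition is extracted from the proof of Tang (2022a). If $T$ is an empirical distribution, $P$ is its Grenander estimate, and $Q$ is constant on the level sets of $P$, then $D(T\|Q)-D(T\|P)=D(P\|Q)$. So a covering that preserves ties satisfies (6) for such $T$.

### 1.3. Earlier Work

Yang and Barron (1999) bounded redundancy by KL covering numbers. Tang (2022b) studied these numbers for the simplex, leaving a gap that grows with the alphabet. Compton et al. (2026) sharpened the upper bound for the simplex using ratio covers. We claim nothing new for the simplex itself.

Bound (1) comes from the uniform prior on the convex hull and a shrinking argument (Blum and Kalai, 1999; Hazan et al., 2007). The coefficient $d/2$ is known for mixtures of $d+1$ fixed distributions (Cover and Ordentlich, 1996). It is also known asymptotically for a fixed regular family, with remaining terms that depend on the family (see Takeuchi and Barron, 2024).

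Neither result gives (3), because a $d$-dimensional class need not consist of mixtures of $d+1$ distributions. For $k\ge4$, an example with $d=2$ is

$$P_\theta(x)=\frac1k\left(1+\theta_1\cos\frac{2\pi x}k+\theta_2\sin\frac{2\pi x}k\right),\qquad \theta_1^2+\theta_2^2\le1.$$

Counting parameters is not enough either: classes of experts with $d$ Lipschitz parameters can require the coefficient $d$ (Wu et al., 2022).

Compression of monotonic distributions was studied by Shamir (2013) and Acharya et al. (2014). The lower bound in Theorem 3 uses a construction in the style of Birgé (1987). The new part of that theorem is the matching robust covering.

## 2. Overview of Proof

Section 3 replaces the Grenander estimator by random rounding. It is enough to round each $P$ to a random center whose expected log-probability is nearly as large at every symbol.

Section 4 constructs such a rounding on any convex body. The difficulty is to count the centers near the boundary. We do so with a formula from pluripotential theory, which bounds a certain integral over a convex body by a number depending only on the dimension. Section 5 uses the integrand as a prior to prove Theorem 2. Section 6 proves Theorem 3 and depends only on Section 3.

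## 3. Upper Bounds Using Random Rounding

**Lemma 5** *Let $\mathcal Q\subseteq\triangle_{k-1}$ be finite. Suppose that for each $P\in\mathcal B$ there is a random $Q\in\mathcal Q$ with*

$$\mathbb E\log Q(x)\ge\log P(x)-\varepsilon\qquad\text{for all }x\in[k]. \tag{7}$$

*Then $\mathcal Q$ is a robust covering with radius $\varepsilon$. Moreover, every class satisfies*

$$\hat R_n(\mathcal B)\le\log M^*(k,\varepsilon,\mathcal B)+n\varepsilon. \tag{8}$$

**Proof** Averaging (7) over $x\sim T$ gives $\mathbb E\,D(T\|Q)\le D(T\|P)+\varepsilon$, which implies (6).

For (8) we follow Tang (2022a) and predict with the uniform mixture of $Q^{\otimes n}$ over a smallest robust covering. This loses at most $\log M^*$ against any single center. If $x^n$ has empirical distribution $T$, then

$$\log\frac{P^{\otimes n}(x^n)}{Q^{\otimes n}(x^n)}=n\big(D(T\|Q)-D(T\|P)\big),$$

which is at most $n\varepsilon$ for the best center. ■

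## 4. Divergence Covering of Convex Classes

Identify the closed convex hull of $\mathcal B$ affinely with a convex body $K\subset\mathbb R^d$, that is, a compact convex set with nonempty interior. The probability of each symbol becomes an affine function that is nonnegative on $K$.

We write $\dot a$ for the linear part of an affine function $a$, so that $a(\theta+v)=a(\theta)+\dot a(v)$. The polar of a set $E$ is denoted $E^\circ$.

### 4.1. Inscribed Ellipses

For $\theta$ in the interior of $K$, let

$$E_K(\theta)=\{v:\ \text{for some }u\in\mathbb R^d,\ \ \theta+(\cos t-1)u+(\sin t)v\in K\text{ for all }t\}.$$

This is the set of velocities at $\theta$ of ellipses, possibly degenerate, contained in $K$. It is an origin-symmetric convex body. We use two published results.

First, Burns, Levenberg, Ma'u and Révész (2010) proved that the complex equilibrium measure of a convex body $K$ has density $d!\operatorname{vol}(E_K(\theta)^\circ)$ on the interior of $K$. In their notation, $E_K(\theta)$ is the unit ball of $\delta_B(\theta,\cdot)=1/b^*(\theta,\cdot)$. The symmetric case is due to Bedford and Taylor (1986). The equilibrium measure has total mass $(2\pi)^d$ (Klimek, 1991, Chapter 5). Hence, for every convex body,

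$$\int_K\operatorname{vol}(E_K(\theta)^\circ)\,d\theta\le\frac{(2\pi)^d}{d!}. \tag{9}$$

For example, on $K=[-1,1]$ the integrand is $2/\sqrt{1-\theta^2}$ and equality holds.

Second, Kuperberg (2008) proved that $\operatorname{vol}(E)\operatorname{vol}(E^\circ)\ge\pi^d/d!$ for every origin-symmetric convex body $E$. Together with (9), this gives

$$\int_K\frac{d\theta}{\operatorname{vol}E_K(\theta)}\le2^d. \tag{10}$$

**Lemma 6** *Let $v\in E_K(\theta)$. If $a$ is affine and $a_-\le a\le a_+$ on $K$, then*

$$\dot a(v)^2\le(a(\theta)-a_-)(a_+-a(\theta)). \tag{11}$$

*Also, there is a point $\theta^*\in K$ such that every affine $a$ that is nonnegative on $K$ satisfies*

$$\dot a(v)^2\le a(\theta)\,a(\theta^*). \tag{12}$$

**Proof** Fix an ellipse for $v$, and let $\theta^*$ be its point at $t=\pi$. Along the ellipse, $a=\alpha+\beta\cos t+\gamma\sin t$, where $\gamma=\dot a(v)$, $a(\theta)=\alpha+\beta$ and $a(\theta^*)=\alpha-\beta$.

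Put $s=\sqrt{\beta^2+\gamma^2}$. Then $a_-\le\alpha-s$ and $\alpha+s\le a_+$, so the identity $\gamma^2=(s+\beta)(s-\beta)$ gives (11). If $a\ge0$ on $K$, then $s\le\alpha$, so $\gamma^2\le\alpha^2-\beta^2$. This is (12). ■

### 4.2. A Metric and a Measure

We choose the origin by a classical averaging argument (Stein, 1956). By Fubini's theorem, the average of $\operatorname{vol}(K\cap(2c-K))$ over $c\in K$ is $2^{-d}\operatorname{vol}K$. After a translation we may therefore assume that $S=K\cap(-K)$ has volume at least $2^{-d}\operatorname{vol}K$. In particular, $0$ is interior to $K$.

Let $\mathcal A$ be the compact set of affine functions that are nonnegative on $K$ and satisfy $a(0)=1$. Then $K=\{\theta:a(\theta)\ge0\text{ for all }a\in\mathcal A\}$. The probability of a symbol is either identically zero or a positive multiple of a member of $\mathcal A$.

Define a depth, a metric and, for interior $\theta$, a norm:

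$$h(\theta)=\min_{a\in\mathcal A}a(\theta),\qquad \rho(\theta,\theta')=\max_{a\in\mathcal A}\left|\sqrt{a(\theta)}-\sqrt{a(\theta')}\right|,\qquad \|v\|_\theta=\max_{a\in\mathcal A}\frac{|\dot a(v)|}{\sqrt{a(\theta)}}.$$

Let $U(\theta)$ be the unit ball of $\|\cdot\|_\theta$. Let $\nu$ be the measure on the interior of $K$ with density $1/\operatorname{vol}U(\theta)$.

Metrics like $\rho$ go back to Dubiner (1995). Dai and Prymak (2024) used one to build polynomial meshes of optimal order on every convex body, with constants depending on $d$. Here we need a bound of the form $C^d$ with $C$ absolute.

**Lemma 7** *Every closed $\rho$-ball of radius $r$ has $\nu$-measure at most $(10r)^d$. Moreover, $\nu(K)\le60^d$, and every $a\in\mathcal A$ is at most $A=1+2\cdot6^d$ on $K$.*

**Proof** Such a ball $K'$ is the intersection of $K$ with a family of slabs, and it is a relative neighborhood of its center. So $K'$ is a convex body.

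Take $\theta$ interior to $K'$, $v\in E_{K'}(\theta)$ and $a\in\mathcal A$. Put $y=\sqrt{a(\theta)}$. On $K'$ we have $|\sqrt a-y|\le2r$, so the extreme values $a_\pm$ of $a$ on $K'$ satisfy

$$a(\theta)-a_-\le\min\{y^2,4ry\},\qquad a_+-a(\theta)\le4ry+4r^2.$$

By (11), $\dot a(v)^2\le20r^2y^2$. Thus $E_{K'}(\theta)\subseteq5r\,U(\theta)$. Applying (10) to $K'$ gives $\nu(K')\le(10r)^d$.

Next take a maximal family of points $\theta_i\in K$ such that the sets $\theta_i+S/2$ are disjoint. These sets lie in $\frac32K$, so comparing volumes shows that there are at most $6^d$ of them. By maximality, the sets $\theta_i+S$ cover $K$.

Since $|\dot a|\le1$ on $S$, the $\rho$-balls of radius $1$ about the $\theta_i$ cover $K$, which gives $\nu(K)\le60^d$. For the same reason, the interval $a(K)$ is covered by $6^d$ intervals of length $2$. It contains $1$, so $a\le A$. ■

**Lemma 8** *Suppose $0<r\le\frac12\sqrt{h(\theta)}$. Every $y\in\theta+rU(\theta)$ lies in $K$ and satisfies*

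$$\rho(y,\theta)\le r,\qquad \tfrac12a(\theta)\le a(y)\le\tfrac32a(\theta)\quad\text{for all }a\in\mathcal A.$$

*Moreover, $\nu(\theta+rU(\theta))\ge(4r/5)^d$.*

**Proof** We have $|a(y)-a(\theta)|\le r\sqrt{a(\theta)}\le a(\theta)/2$, which gives the claims about $y$. It follows that $U(y)\subseteq\sqrt{3/2}\,U(\theta)$. So on a set of volume $r^d\operatorname{vol}U(\theta)$, the density of $\nu$ is at least $(4/5)^d/\operatorname{vol}U(\theta)$. ■

### 4.3. The Covering

Fix $0<\varepsilon\le1$, and put $\lambda=\varepsilon/2$ and $\delta=\sqrt\lambda/12$. Let $\mathcal N$ be a maximal subset of $\{h\ge\delta^2\}$ whose points are more than $\delta$ apart in $\rho$.

By Lemma 8, the *cells* $q+\frac\delta2U(q)$, for $q\in\mathcal N$, are disjoint, and each has measure at least $(2\delta/5)^d$. Lemma 7 then gives

$$|\mathcal N|\le(150/\delta)^d\le(2600/\sqrt\varepsilon)^d. \tag{13}$$

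To round a point, we move it slightly inward and write it as an average of nearby centers. The second step is the mean-preserving rounding used in dual quantization (Pagès and Wilbertz, 2012).

**Lemma 9** *For every $\theta\in K$ there is a random $q\in\mathcal N$ such that $h(q)\le\frac32(h(\theta)+\lambda)$ always, and*

$$\mathbb E\log a(q)\ge\log a(\theta)-\varepsilon\qquad\text{for all }a\in\mathcal A.$$

**Proof** Let $\theta'=(1-\lambda)\theta$, so that

$$a(\theta')=(1-\lambda)a(\theta)+\lambda\ge144\delta^2\qquad\text{for all }a\in\mathcal A. \tag{14}$$

Write $\|\cdot\|=\|\cdot\|_{\theta'}$ and $\mathcal N'=\{q\in\mathcal N:\|q-\theta'\|\le6\delta\}$. We first show that $\theta'$ is in the convex hull of $\mathcal N'$.

Let $f$ be a linear functional of dual norm $1$. Choose $y$ with $\|y-\theta'\|=f(y-\theta')=3\delta$. By Lemma 8, $h(y)\ge\delta^2$ and $\rho(y,\theta')\le3\delta$. By maximality, some $q\in\mathcal N$ has $\rho(q,y)\le\delta$. For every $a\in\mathcal A$,

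$$|a(q)-a(y)|\le\delta\left(2\sqrt{a(y)}+\delta\right)\le\delta\left(2\sqrt{a(\theta')}+7\delta\right)<3\delta\sqrt{a(\theta')}.$$

Hence $\|q-y\|<3\delta$. It follows that $q\in\mathcal N'$ and $f(q-\theta')>0$. So no linear functional separates $\theta'$ from $\mathcal N'$.

We can therefore choose a random $q\in\mathcal N'$ with $\mathbb Eq=\theta'$. For $a\in\mathcal A$, the variable $z=a(q)/a(\theta')-1$ has mean zero, and

$$|z|\le6\delta/\sqrt{a(\theta')}\le\tfrac12.$$

This proves the bound on $h(q)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$,

$$\mathbb E\log a(q)\ge\log a(\theta')-\frac{36\delta^2}{a(\theta')}\ge\log a(\theta')-\frac\lambda{a(\theta')}\ge\log\big(a(\theta')-\lambda\big).$$

By (14), the last expression equals $\log a(\theta)+\log(1-\lambda)$, which is at least $\log a(\theta)-\varepsilon$. ■

**Proof of Theorem 1** Lemma 9 gives (7) for the distributions corresponding to $\mathcal N$. So (2) follows from Lemma 5 and (13). Taking $\varepsilon=d/n$ in (8) gives (3), since $1+\log2600<9$. ■

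## 5. The Largest Regret in a Given Dimension

We use a continuous prior when the maximum likelihood point is deep inside $K$, and point masses when it is near the boundary. Xie and Barron (2000) treat the simplex in this way. To make the argument uniform over $K$, we first show that a thin boundary layer has small measure.

**Lemma 10** *Let $L_\eta=\{\theta\in K:h(\theta)\le\eta\}$. Then $\nu(L_\eta)\le\omega_d(\eta)$, where the function $\omega_d$ depends only on $d$ and tends to $0$ as $\eta\to0$.*

**Proof** Let $\eta\le1/(4A)$ and $s=\sqrt\eta$. Choose a maximal family $\theta_1,\dots,\theta_N\in L_\eta$ with pairwise $\rho$-distances greater than $6s$. By Lemma 7, $\nu(L_\eta)\le N(60s)^d$.

Put $\theta_i'=(1-4\eta)\theta_i$. Then $4\eta\le h(\theta_i')\le5\eta$. For all $a\in\mathcal A$,

$$-2s\le-4\eta\sqrt A\le\sqrt{a(\theta_i')}-\sqrt{a(\theta_i)}\le2s.$$

By Lemma 8, the set $\theta_i'+sU(\theta_i')$ is within distance $3s$ of $\theta_i$, lies in $L_{8\eta}\setminus L_\eta$, and has measure at least $(4s/5)^d$. These $N$ sets are disjoint. Therefore

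$$\nu(L_\eta)\le75^d\big(\nu(L_{8\eta})-\nu(L_\eta)\big).$$

Equivalently, $\nu(L_\eta)\le\nu(L_{8\eta})/(1+75^{-d})$. Iterate this inequality and use $\nu(K)\le60^d$. ■

**Proof of Theorem 2** The class $\triangle_d$ gives the lower bound, by Xie and Barron (2000).

For the upper bound, we construct a finite measure $w$ on $K$ such that

$$\int F\,dw\ge\max_KF\qquad\text{whenever }F=\prod_{t=1}^na_t\text{ with }a_1,\dots,a_n\in\mathcal A. \tag{15}$$

Every nonzero likelihood function is a multiple of such an $F$. So the mixture with prior $w/w(K)$ has regret at most $\log w(K)$.

Fix $\eta>0$ and let $n$ be large. Below, $o(1)$ terms depend only on $n$, $d$ and $\eta$. Let $\theta$ maximize $F$.

*Case 1: $h(\theta)\le\eta$.* Apply Lemma 9 with $\varepsilon=1/n$, and sum its conclusion over the factors of $F$. This gives a point $q$ in

$$\mathcal N_\eta=\{q\in\mathcal N:h(q)\le3\eta\}$$

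with $F(q)\ge F(\theta)/e$. The cells of the points of $\mathcal N_\eta$ lie in $L_{5\eta}$, so

$$|\mathcal N_\eta|\le\omega_d(5\eta)\left(\frac5{2\delta}\right)^d\le\omega_d(5\eta)\,(43\sqrt n)^d. \tag{16}$$

*Case 2: $h(\theta)>\eta$.* Let $\kappa_d$ be the volume of the Euclidean unit ball, and let $\mu$ have density $\operatorname{vol}(E_K(\cdot)^\circ)/\kappa_d$. By (9) and the duplication formula for the gamma function,

$$\mu(K)\le\frac{(2\pi)^d}{d!\,\kappa_d}=V_d. \tag{17}$$

Write $E=E_K(\theta)$. Since $\theta$ is an interior maximum, $\sum_t\dot a_t(v)/a_t(\theta)=0$ for all $v$. By (12), for $v\in E$,

$$J(v):=\frac1n\sum_t\frac{\dot a_t(v)^2}{a_t(\theta)^2}\le\frac1n\sum_t\frac{a_t(\theta^*)}{a_t(\theta)}=1. \tag{18}$$

The quadratic form $J$ may be degenerate, so we enlarge it slightly. By John's theorem, there is a positive definite form $J_0$ with $E\subseteq\{J_0\le1\}\subseteq\sqrt d\,E$. Put $H=J+J_0/\log n$. Then $E\subseteq\{H\le1+1/\log n\}$, and taking polars gives

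$$\operatorname{vol}(E^\circ)/\kappa_d\ge(1-o(1))\sqrt{\det H}. \tag{19}$$

Let $W=\{v:nH(v)\le\log n\}$. Then $W\subseteq(\log n)\sqrt{d/n}\,E$. By (12) and Lemma 7, all $v\in W$ and $a\in\mathcal A$ satisfy

$$\frac{|\dot a(v)|}{a(\theta)}\le\zeta:=(\log n)\sqrt{\frac{dA}{\eta n}}=o(1). \tag{20}$$

In particular, $\theta+W$ is interior to $K$. We now bound both $F$ and the density of $\mu$ from below on this set.

For $|z|\le\zeta$ we have $\log(1+z)\ge z-z^2/(2(1-\zeta))$. The linear terms cancel when we sum over the factors of $F$, and $J\le H$. Hence

$$F(\theta+v)\ge F(\theta)\exp\left(-\frac{nH(v)}{2(1-\zeta)}\right)\qquad\text{for }v\in W.$$

Also, (20) shows that $\theta-v/\zeta\in K$. The homothety with this center and ratio $1/(1+\zeta)$ maps $K$ into itself and sends $\theta+v$ to $\theta$. Applying it to inscribed ellipses gives $E_K(\theta+v)\subseteq(1+\zeta)E$. By (19), the density of $\mu$ on $\theta+W$ is therefore at least $(1-o(1))\sqrt{\det H}$.

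A linear change of variables now yields

$$\begin{aligned}\int F\,d\mu&\ge(1-o(1))\,F(\theta)\,n^{-d/2}\int_{|z|^2\le\log n}e^{-|z|^2/(2(1-\zeta))}\,dz\\&=(1-o(1))\,F(\theta)\left(\frac{2\pi}n\right)^{d/2}.\end{aligned}$$

*Combining the cases.* Let $w$ consist of $(1+o(1))(n/2\pi)^{d/2}\mu$ together with an atom of mass $e$ at each point of $\mathcal N_\eta$. Then (15) holds. By (16) and (17),

$$w(K)\le\left(\frac n{2\pi}\right)^{d/2}\left(V_d+o(1)+e\,(43\sqrt{2\pi})^d\,\omega_d(5\eta)\right).$$

This bound does not depend on $K$. Let $n\to\infty$ and then $\eta\to0$. ■

**Remark 11** *The upper bounds in Theorems 1 and 2 never use that the probabilities of the symbols sum to one. They hold equally in the online game in which a player chooses $\theta_t\in K$, an adversary chooses a nonzero affine $a_t\ge0$ on $K$, and the loss is $-\log a_t(\theta_t)$. The player uses the posterior mean. This includes portfolio selection over any convex body of portfolios with nonnegative returns.*

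## 6. Divergence Covering of Monotonic Distributions

In this section $C$ and the constants in $O(\cdot)$ are absolute.

Recording the exact position of every jump of a step function costs a logarithmic factor. We instead record all positions coarsely and correct a random sample of them at each finer scale. This is a multiscale form of Maurey's sampling method, as in Ball and Pajor (1990), applied to log-probabilities.

**Lemma 12** *Let $N\ge1$, and let $m\ge2$ be a power of two. There is a set $\mathcal G$ of positive functions on $[N]$ with*

$$\log|\mathcal G|\le C\min\{N,m\}\left(1+\log^+(m/N)\right)$$

*such that, for every nonincreasing $f:[N]\to[0,1]$, some random $g\in\mathcal G$ satisfies*

$$\mathbb E\log g(i)\ge\log f(i)\ \text{ for all }i,\qquad \mathbb E\sum_ig(i)\le\sum_if(i)+\frac{CN}{m^2}. \tag{21}$$

**Proof** We will twice use the following consequence of Taylor's theorem. If $Z\le z_0$, then

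$$\mathbb Ee^Z\le e^{\mathbb EZ}+\tfrac12e^{z_0}\operatorname{Var}Z. \tag{22}$$

*Rounding the values.* For integers $l\ge0$, put $y_l=(l^2+1)/m^2$. For $l\ge1$, we have $\Delta_l:=\log(y_l/y_{l-1})\le3/l$.

Let $\psi$ be the piecewise linear interpolation of $l\mapsto\log y_l$. Using a single $\xi$ uniform on $[0,1)$, set

$$\tilde f(i)=y_{\lfloor x_i+\xi\rfloor},\qquad\text{where }\psi(x_i)=\log\max\{f(i),y_0\}.$$

Then $\tilde f$ is nonincreasing and takes values in $\{y_0,\dots,y_m\}$. It satisfies $\mathbb E\log\tilde f\ge\log f$ and, by (22), $\mathbb E\tilde f\le f+9/m^2$. There are at most $\binom{N+m}N$ possible functions $\tilde f$, which proves the lemma when $N\le m$.

*Rounding the positions.* Suppose $N>m$, and condition on $\tilde f$. View it as a step function on $(0,N]$, so that

$$\log\tilde f=\log y_0+\sum_{l=1}^m\Delta_l\mathbf 1_{(0,t_l]},\qquad t_1\ge\dots\ge t_m.$$

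Round each $t_l$ up to a multiple of $N/m^2$, keeping the same notation. This can only increase $\tilde f$, and it adds at most $N/m^2$ to its integral.

Put $R=\log_2m$, and let $l'$ denote the largest power of two not exceeding $l$. For $0\le r\le R$, let $t_l^{(r)}$ be $t_l$ rounded up to a multiple of $N/(m2^r)$. Define

$$\tau_l^{(r)}=\min\{t_l^{(r)},t_{l'}\}.$$

These numbers decrease with $r$ and end at $\tau_l^{(R)}=t_l$. Consequently $\log\tilde f=\varphi_0-\sum_{r=1}^R\sum_{l=1}^me_{l,r}$, where

$$\varphi_0=\log y_0+\sum_{l=1}^m\Delta_l\mathbf 1_{(0,\tau_l^{(0)}]},\qquad e_{l,r}=\Delta_l\mathbf 1_{(\tau_l^{(r)},\,\tau_l^{(r-1)}]}.$$

The interval defining $e_{l,r}$ has length at most $N/(m2^r)$ and lies to the right of $t_l$. If $j\ge2l$, then $\tau_j^{(0)}\le t_{j'}\le t_l$. So $e^{\varphi_0}\le y_{2l}\le5l^2/m^2$ on that interval, and

$$\int e^{\varphi_0}e_{l,r}^2\le\frac{45N}{m^32^r}. \tag{23}$$

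For each $r$, draw $n_r=\lceil m2^{-r/2}\rceil$ indices $l_{r,j}$ uniformly from $[m]$, all independently. Define

$$\varphi=\varphi_0-\sum_{r=1}^R\frac m{n_r}\sum_{j=1}^{n_r}e_{l_{r,j},r},\qquad g(i)=\int_{i-1}^ie^\varphi.$$

Then $\mathbb E\varphi=\log\tilde f$ and $\varphi\le\varphi_0$. Jensen's inequality gives $\mathbb E\log g(i)\ge\int_{i-1}^i\log\tilde f$. By (22) and (23),

$$\mathbb E\sum_ig(i)-\int\tilde f\le\frac12\sum_{r=1}^R\frac{m^2}{n_r}\cdot\frac{45N}{m^32^r}=O(N/m^2).$$

Averaging over $\xi$ proves (21).

*Counting.* The function $g$ is determined by the following data.

- The numbers $t_l$ for $l$ a power of two. There are at most $(m^2+1)^{R+1}$ choices.
- The nonincreasing sequence $(t_l^{(0)})_{l\le m}$. There are at most $4^m$ choices.
- For each $r$, the multiset of sampled indices. There are at most $(2em/n_r)^{n_r}\le(2e\,2^{r/2})^{n_r}$ choices.
- For each index $l$ sampled at scale $r$, the number $t_l^{(r)}$, which also determines $t_l^{(r-1)}$. Given $t_l^{(0)}$, there are at most $2^r$ choices.

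Thus $\log|\mathcal G|=O\big(R^2+m+\sum_rrn_r\big)=O(m)$. ■

**Proof of Theorem 3**

*Upper bound.* Split $[k]$ into blocks $I_j=[2^j,2^{j+1})\cap[k]$. For $P\in\mathcal P^k_\searrow$, let $b_j$ be the smallest integer power of two that is at least $\max\{P(2^j),1/k\}$.

The sequence $(b_j)$ is nonincreasing. Its length and its number of possible values are both at most $1+\log_2k$, so there are at most $4k^2$ such sequences. Since $|I_j|P(2^j)\le2P(I_{j-1})$ for $j\ge1$, we also have $\sum_j|I_j|b_j\le8$.

Apply Lemma 12 to $P/b_j$ on each block, obtaining $g_j$. Let $G=b_jg_j$ on $I_j$, and let $Q=G/\sum_iG(i)$. By (21) and Jensen's inequality,

$$\mathbb E\log Q(x)\ge\log P(x)-\log\mathbb E\sum_iG(i)\ge\log P(x)-\frac{8C}{m^2}.$$

Choose $m$ of order $\varepsilon^{-1/2}$ with $8C/m^2\le\varepsilon$. Lemma 5 gives

$$\log M^*\le\log(4k^2)+C\sum_{j:\,2^j\le k}\min\{2^j,m\}\left(1+\log^+\frac m{2^j}\right)=O(\Phi(k,\varepsilon)).$$

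*Lower bound when $k\sqrt\varepsilon\le1/8$.* Write $\triangle=\triangle_{k-1}$. By Pinsker's inequality, a KL ball of radius $\varepsilon$ lies in a translate of $\sqrt{\varepsilon/2}\,(\triangle-\triangle)$. The volume of $\triangle-\triangle$ is at most $4^{k-1}$ times that of $\triangle$ (Rogers and Shephard, 1957). So each ball covers at most a fraction $(8\varepsilon)^{(k-1)/2}$ of the simplex. This also proves the lower bound quoted after Theorem 1.

The monotonic class occupies a fraction $1/k!\ge k^{-(k-1)}$ of the simplex. Hence

$$\log M\ge\frac{k-1}2\log\frac1{8\varepsilon k^2},$$

which is of order $\Phi(k,\varepsilon)$.

*Lower bound when $k\sqrt\varepsilon>1/8$.* Put

$$m=\left\lfloor\frac1{128\sqrt\varepsilon}\right\rfloor\ge1,\qquad J=\left\lfloor\log_2\left(1+\frac k{2m}\right)\right\rfloor,\qquad N=mJ.$$

For $j=0,\dots,J-1$ in turn, lay down $m$ consecutive pairs of intervals, each interval containing $2^j$ symbols. This uses at most $k$ symbols. Given $\sigma\in[0,1]^N$, assign to each symbol of the $l$th pair at stage $j$ the probability

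$$\frac{2^{-j}}{3N}\left(2-\frac{2l-1}{2m}\pm\frac{\sigma_{j,l}}{2m}\right),$$

with the plus sign on the first interval of the pair and the minus sign on the second. Unused symbols get probability zero. The result $P_\sigma$ is a monotonic distribution, and

$$\|P_\sigma-P_{\sigma'}\|_1=\frac{\|\sigma-\sigma'\|_1}{3mN}.$$

If $P_\sigma$ and $P_{\sigma'}$ are covered by the same center, Pinsker's inequality gives $\|\sigma-\sigma'\|_1\le tN$, where $t=6m\sqrt{2\varepsilon}\le1/(2e^2)$. An $\ell_1$ ball of this radius has volume $(2tN)^N/N!\le e^{-N}$. Covering the unit cube therefore requires $\log M\ge N$, which is of order $\Phi(k,\varepsilon)$. ■

**Remark 13** *Theorem 2 is asymptotic. We do not know whether $\hat R_n(\mathcal B)\le\hat R_n(\triangle_d)$ holds exactly, for every $n$ and every class of dimension $d$.*

## References

J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Efficient compression of monotone and $m$-modal distributions. In *IEEE International Symposium on Information Theory*, 2014.

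K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*. Cambridge University Press, 1990.

E. Bedford and B. A. Taylor. The complex equilibrium measure of a symmetric convex set in $\mathbb R^n$. *Transactions of the AMS*, 294, 1986.

L. Birgé. Estimating a density under order restrictions: nonasymptotic minimax risk. *The Annals of Statistics*, 15, 1987.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

D. Burns, N. Levenberg, S. Ma'u, and Sz. Révész. Monge–Ampère measures for convex bodies and Bernstein–Markov type inequalities. *Transactions of the AMS*, 362, 2010.

S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42, 1996.

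F. Dai and A. Prymak. Optimal polynomial meshes exist on any multivariate convex domain. *Foundations of Computational Mathematics*, 24, 2024.

M. Dubiner. The theory of multi-dimensional polynomial approximation. *Journal d'Analyse Mathématique*, 67, 1995.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.

G. Kuperberg. From the Mahler conjecture to Gauss linking integrals. *Geometric and Functional Analysis*, 18, 2008.

G. Pagès and B. Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. *SIAM Journal on Numerical Analysis*, 50, 2012.

C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 8, 1957.

G. I. Shamir. Universal source coding for monotonic and fast decaying monotonic distributions. *IEEE Transactions on Information Theory*, 59, 2013.

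S. Stein. The symmetry function in a convex body. *Pacific Journal of Mathematics*, 6, 1956.

J. Takeuchi and A. R. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.

J. Tang. Minimax regret on patterns using Kullback-Leibler divergence covering. In *Conference on Learning Theory*, 2022a.

J. Tang. *Divergence Covering*. PhD thesis, Massachusetts Institute of Technology, 2022b.

C. Wu, M. Heidari, A. Grama, and W. Szpankowski. Precise regret bounds for log-loss via a truncated Bayesian algorithm. arXiv:2205.03728, 2022.

Q. Xie and A. R. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Transactions on Information Theory*, 46, 2000.

Y. Yang and A. R. Barron. Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27, 1999.
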